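\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\CD}{C^{\Delta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\LPsep}{LPsep}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator{\Improve}{Improve}

\title{The Price of Laziness:\\ simplicial curvature and the accuracy of weak separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blended conditional gradient algorithm (BCG) minimizes a smooth strongly convex function over an $n$-dimensional polytope using a weak-separation oracle of accuracy $K$. Its convergence bound is proportional to $K^2\kappa$, where $\kappa$ is the simplicial curvature divided by the geometric strong convexity $\mu$. We show that the factor $K^2$ can be lowered to $1+K/n$, and in general no further. Given bounds on the two constants and on the primal gap, a new projection-free method halves the gap bound with $O(K+(1+K/n)\kappa)$ oracle calls and gradients. Thus any accuracy up to the dimension costs only an additive term. For every $n\ge3$, every $K$, and suitable $\kappa$, we prove a matching lower bound on the cost of a constant-factor reduction. It holds for all deterministic methods that work with convex combinations of the returned vertices. BCG itself needs $\Omega(K^2\kappa)$ calls on a simplex, whatever its descent oracle. Behind these results is the simplicial curvature $C_{2K}$ of sets of $2K$ vertices: for $K\ge2$ and unrestricted dimension, the oracle complexity of such methods is $\Theta((K+C_{2K}/\mu)\log(1/\eps))$ for relative error $\eps$. The lower bounds refer to the geometric strong convexity of the instance, not to its estimate by the pyramidal width.
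\end{abstract}

\section{Introduction}

Conditional gradient methods minimize a smooth convex function $f$ over a polytope $P$ by solving linear programs over $P$. Their lazy variants \cite{BPZ} ask for much less. Given a linear objective, a base point, and a threshold $\Phi$, a \emph{weak-separation oracle} either finds a vertex that improves on the base point by $\Phi/K$, or certifies that nothing improves on it by more than $\Phi$. The larger the accuracy parameter $K\ge1$, the easier the oracle is to implement.

Braun, Pokutta, Tu, and Wright \cite{BPTW} combined this oracle with descent steps over the active vertices. The leading term in their iteration bound for the resulting \emph{blended conditional gradient} algorithm (BCG) is
\begin{equation}\label{eq:bcg}
64\,K^2\,\frac{\CD}{\mu}\left\lceil\log\frac{4K\CD}{\eps}\right\rceil ,
\end{equation}
see \cite[Theorem~3.1]{BPTW}. Here $\mu$ is the geometric strong convexity. The constant $\CD$ is the \emph{simplicial curvature}, which measures the smoothness of $f$ in barycentric coordinates on sets of $2\dim P$ vertices.

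In that analysis, $K^2$ comes from the Frank--Wolfe steps and $\CD$ from the descent steps, and the two losses multiply. In this work we show that the second loss can pay for the first. In terms of $\CD/\mu$, the best possible factor in place of $K^2$ is $1+K/\dim P$.

The idea is that the guarantee of the oracle is relative to its base point. If the base point is a vertex that already promises good progress, then so does every answer, whatever $K$ is. We call such a vertex an \emph{anchor}. Finding one takes $O(K)$ calls, and a single step may ruin it. However, it remains an anchor for the \emph{old} gradient. We therefore query a mixture of the old and the current gradient. Every answer is then good for one of the two. In the first case we store the vertex, and in the second we step toward it. Once $K$ vertices are stored, we use them all in one step. The progress of this step is governed by the simplicial curvature of $2K$ vertices.

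\subsection*{Related work}

The bounds for lazy methods that we are aware of are quadratic in $K$. This applies to the original algorithms \cite{BPZ}, to lazy sliding \cite{LPZZ}, and to the account in \cite[Theorem~3.15]{book}. Tsuji, Tanaka, and Pokutta \cite{TTP} removed the simplicial curvature from the analysis by blending with pairwise steps, and their lazy bound is again quadratic in the accuracy parameter. Halbey et al.\ \cite{HRBDP} treat general corrective steps. A quadratic loss also appears for multiplicatively approximate linear oracles \cite{LJSP}.

The classical lower bounds count calls to an exact linear oracle over the simplex \cite{Jaggi,Lan,GH}. Recent ones concern strongly convex and smooth feasible sets \cite{GL,Pok}. None of them involves $K$. Two of our constructions are resisting oracles in the sense of Nemirovski and Yudin \cite{NY}.

Our algorithm borrows three known ideas. Restricting each epoch to move little weight comes from the local linear optimization oracle of Garber and Hazan \cite{GH}, lazified in \cite{BPZ}. Repeating a call with a fixed objective is ordinary augmentation. Querying a mixture of a stored and a current objective is a standard way to stabilize column generation and cutting planes \cite{Wentges,BN}. What we add is the choice of the mixture by an anchor, and the use of the simplicial curvature to charge the stored vertices.

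\subsection*{Contribution}

Write $n=\dim P$ and $\kappa=\CD/\mu$. The methods covered by the lower bounds are deterministic, and their base points and outputs are convex combinations of vertices they have seen (Section~\ref{sec:model}).

\begin{description}
\item[Anchored Conditional Gradients (AnCG).] We construct an affine-invariant method that halves a bound on the primal gap with $O(K+C_{2K}/\mu)$ oracle calls and gradients (Theorem~\ref{thm:upper}). The new constant satisfies $C_{2K}\le(1+4K/n)\CD$. It is also at most $4K$ times the ordinary curvature. Unlike BCG, the method needs bounds on these constants and on the initial gap.

\item[The limit for BCG.] For $K\ge 8$ there are simplices on which BCG needs $\Omega(K^2\kappa)$ calls to halve the primal gap, with any simplex descent oracle (Theorem~\ref{thm:bcg}). On the same instances AnCG needs $O(K+\kappa)$.

\item[The limit for all methods.] The factor $1+K/n$ is optimal for every $n\ge3$ and every $K$ (Theorem~\ref{thm:dim}). For large $\kappa$, a reduction of the gap by a factor $32$ takes $\Theta(\kappa+K\sqrt\kappa)$ calls in the worst case over $n\ge\sqrt\kappa$ (Corollary~\ref{cor:sqrt}). For $K\ge2$ and unrestricted dimension, we determine the complexity in terms of the curvature of each order $k\le 2K$, logarithm included (Theorem~\ref{thm:order}). It shows that the accuracy is absorbed only when $k$ is proportional to $K$.
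\end{description}

\subsection*{Outline}

Section~\ref{sec:prelim} introduces the curvature constants and the oracle model. Section~\ref{sec:alg} presents and analyzes AnCG, and Section~\ref{sec:lower} contains the lower bounds. Their scope is discussed in Section~\ref{sec:final}. The basic properties of the curvature constants are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $P$ be a polytope of dimension $n\ge2$ with vertex set $V$, and let $f$ be convex and continuously differentiable on $P$. We write $h(x)=f(x)-\min_Pf$ for the primal gap. Scalar products are written by juxtaposition, $\norm{\cdot}$ is the Euclidean norm, $B$ is its unit ball, and $\log$ has base $2$. Put $D_f(y,x)=f(y)-f(x)-\nabla f(x)(y-x)$.

The \emph{curvature} $C$ is the least constant with $D_f(x+s(y-x),x)\le Cs^2/2$ for all $x,y\in P$ and $0\le s\le1$. For $S\subseteq V$, let $L_S$ be the Euclidean smoothness constant of $\lambda\mapsto f(\sum_{v\in S}\lambda_vv)$ on the probability simplex. The \emph{simplicial curvature} of \cite{BPTW} is $\CD=\max_{|S|\le2n}L_S$.

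As in \cite[Fact~2.1]{BPTW}, a \emph{geometric strong convexity} constant is a number $\mu>0$ such that
\begin{equation}\label{eq:mu}
h(x)\le\frac{\gamma(x,S)^2}{2\mu},\qquad\text{where }\gamma(x,S)=\max_{u\in S,\,v\in V}\nabla f(x)(u-v),
\end{equation}
whenever $S\subseteq V$ and $x\in\conv S$. The bound \eqref{eq:bcg} holds for every such $\mu$. For an $\alpha$-strongly convex function one may take $\alpha$ times the squared pyramidal width of $P$ \cite{LJ}, but larger values are often valid. Note that $\gamma(x,S)$ is at least the \emph{Frank--Wolfe gap} $\max_{v\in V}\nabla f(x)(x-v)$, which is at least $h(x)$. This gives the following standard fact.

\begin{fact}\label{fact:ball}
If $f(x)=\norm{x-x^*}^2/2$ and $x^*+\rho B\subseteq P$, then \eqref{eq:mu} holds with $\mu=\rho^2$.
\end{fact}

Indeed, the Frank--Wolfe gap is then at least $\rho\norm{x-x^*}$.

\subsection{Simplicial curvature of order $k$}

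For $x$ in the relative interior of $P$ and $d$ parallel to $P$, let
\[
q_x(d)=\limsup_{s\downarrow0}\frac{\sqrt{2D_f(x+sd,x)}}{s},\qquad \norm{d}_f=\sup_xq_x(d).
\]
If $f$ is twice continuously differentiable, then $\norm d_f^2$ is the largest second derivative of $f$ in direction $d$. For an integer $k\ge2$, the \emph{simplicial curvature of order $k$} is
\[
C_k=\max\Bigl\{\Bigl\lVert\sum_{v\in V}\delta_vv\Bigr\rVert_f^2:\ \sum_{v}\delta_v=0,\ \norm\delta\le1,\ \delta\text{ has at most $k$ nonzero entries}\Bigr\}.
\]
These constants are affine invariant, and $2C_2$ is the squared diameter of $P$ in $\norm\cdot_f$. They interpolate between $C$ and $\CD$.

\begin{lemma}\label{lem:curv}
The following hold.
\begin{enumerate}
\item[(i)] $\norm\cdot_f$ is a seminorm, possibly with infinite values, and $D_f(y,x)\le\norm{y-x}_f^2/2$ for $x,y\in P$.
\item[(ii)] $C_k\le C_l\le\frac{l-1}{k-1}C_k$ for $2\le k\le l$.
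\item[(iii)] $C/2\le C_2\le2C$ and $C_n\le\CD\le C_{2n}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. For every positive integer $K$, parts (ii) and (iii) give
\begin{equation}\label{eq:compare}
C_{2K}\le\min\bigl\{(1+4K/n)\,\CD,\ 4KC\bigr\}.
\end{equation}

\subsection{Weak-separation methods}\label{sec:model}

The oracle $\LPsep_P(c,x,\Phi,K)$ takes an objective $c$, a \emph{base point} $x\in P$, and a threshold $\Phi>0$. It returns either a vertex $v$ with $c(x-v)\ge\Phi/K$, or \textbf{false}, which certifies that $c(x-z)\le\Phi$ for all $z\in P$. When several answers are valid, the oracle may choose among them based on earlier calls. An \emph{instance} consists of $P$, $f$, a start vertex $x_0$, and such an oracle.

A vertex is \emph{known} if it is $x_0$ or has been returned by the oracle. A \emph{method} is a deterministic algorithm whose base points and output are convex combinations of known vertices. Its objectives and thresholds are arbitrary. It is told $K$, $n$, the Frank--Wolfe gap at $x_0$, a valid $\mu$, and upper bounds on the curvature constants and on $h(x_0)$. BCG is a method in this sense, with any deterministic simplex descent oracle, including exact minimization over the active set.

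The lower bounds count only oracle calls, and they hold even if the method knows $f$ completely. The upper bound also counts evaluations of $f$ and $\nabla f$, which are made only at convex combinations of known vertices.

\section{Anchored Conditional Gradients}\label{sec:alg}

We assume here that $K$ is an integer, which can be arranged by rounding up. The method is given $\Lambda\ge C_{2K}$ with $\Lambda>0$, a constant $\mu$ as in \eqref{eq:mu}, and $H_0\ge h(x_0)$. It runs in \emph{epochs}. An epoch receives a point $x^0=\sum_v\lambda_vv$ and a bound $H\ge h(x^0)$. It returns a point of gap at most $H/2$, which starts the next epoch. Its parameters are
\[
\beta=\min\bigl\{1,\sqrt{2H/\mu}\bigr\},\qquad \Phi=\frac H6,\qquad \eta=\min\Bigl\{\frac1{4K},\ \frac{\Phi}{32\beta^2\Lambda}\Bigr\}.
\]
If no $\mu$ is available, we take $\beta=1$.

During an epoch, at most a $\beta$ fraction of the weight is moved. The weight that stays is described by
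\[
W=\Bigl\{\sum_v\xi_vv:\ 0\le\xi\le\lambda,\ \sum_v\xi_v=1-\beta\Bigr\}.
\]
Each iterate is stored as $x=w+\beta y\in P$, where $w\in W$ and $y$ is an explicit convex combination of known vertices. Let $w_x$ minimize $\nabla f(x)w$ over $W$. It is found by sorting the vertices in the support of $\lambda$. The \emph{gain} of $v\in P$ at $x$ is the affine function
\[
\phi_x(v)=\nabla f(x)(x-w_x-\beta v).
\]
Algorithm~\ref{alg} uses two operations.
\begin{description}
\item[$\Step(v)$] replaces $(w,y)$ by $(1-\eta)(w,y)+\eta(w_x,v)$ and updates $x$. The step is \emph{productive} if $\phi_x(v)\ge\Phi$.
\item[$\Improve(\psi,u)$] takes a gain function, or a convex combination $\psi$ of two gain functions. It writes $\psi(v)=\text{const}-cv$ and calls $\LPsep_P(c,u,\Phi,K)$. A returned vertex $v$ satisfies $\psi(v)\ge\psi(u)+\Phi/K$. If the answer is \textbf{false}, the epoch \emph{stops}. It then outputs the best of the one or two iterates whose gain functions form $\psi$.
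\end{description}

\begin{algorithm}[ht]
\caption{One epoch of Anchored Conditional Gradients (AnCG)}\label{alg}
\begin{algorithmic}[1]
\STATE $w\gets(1-\beta)x^0$, \ $y\gets x^0$, \ $x\gets x^0$
\LOOP
\STATE $j\gets0$, \ $U\gets\emptyset$ \COMMENT{start of a round; $j$ counts productive steps}
\WHILE{$j<K$}\label{l:spread}
\STATE $u\gets$ a maximizer of $\phi_x$ over $U\cup\{y\}$
\IF{$\phi_x(u)\ge\Phi$}
\STATE $\Step(u)$, \ $j\gets j+1$
\ELSIF{$|U|<K$}
\STATE $v\gets\Improve(\phi_x,u)$, \ add $v$ to $U$, \ $\Step(v)$ \COMMENT{spreading step}\label{l:fresh}
\ELSE
\STATE leave the while loop\label{l:break}
\ENDIF
\ENDWHILE
\IF{$j<K$}
\STATE $z\gets x$, \ $u\gets y$
\STATE \textbf{while} $\phi_z(u)<2\Phi$ \textbf{do} $u\gets\Improve(\phi_z,u)$ \COMMENT{find an anchor}\label{l:climb}
\STATE $R\gets\{u\}$
\WHILE{$j<K$ and $|R|<K$}\label{l:harvest}
\IF{some $u\in R$ has $\phi_x(u)\ge2\Phi$}
\STATE $\Step(u)$, \ $j\gets j+1$
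\ELSE
\STATE choose $s\in[0,1)$ such that $\psi=(1-s)\phi_z+s\phi_x$ has $\max_R\psi=2\Phi$\label{l:mix}
\STATE $v\gets\Improve(\psi,u)$, where $u\in R$ attains this maximum\label{l:call}
\STATE \textbf{if} $\phi_z(v)\ge2\Phi$ \textbf{then} add $v$ to $R$ \textbf{else} $\Step(v)$, \ $j\gets j+1$\label{l:split}
\ENDIF
\ENDWHILE
\STATE \textbf{if} $j<K$ \textbf{then} $x\gets z+\frac{\beta\eta}2\bigl(\sum_{v\in R}v-\sum_{u\in U}u\bigr)$ \COMMENT{exchange step}\label{l:swap}
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A round has three phases. The first spreads weight over $K$ distinct vertices $U$. The second finds an anchor at the current point $z$. The third collects $K$ distinct vertices $R$ with large gain at $z$. The exchange step then returns to $z$ and moves weight from $U$ to $R$ in its $y$-part. If $K$ productive steps occur first, the round ends without an exchange.

The first phase ensures that the exchange takes a little weight from each of many vertices. Its barycentric length is then of order $\sqrt K\beta\eta$ instead of $K\beta\eta$. The accuracy guarantee of the oracle is used only in Line~\ref{l:climb}. Elsewhere, any strict improvement suffices.

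\begin{theorem}\label{thm:upper}
Let $\Lambda\ge C_{2K}$ and $H_0\ge h(x_0)$, and let $0<\eps<H_0$. If \eqref{eq:mu} holds, AnCG finds a point of primal gap at most $\eps$ with
\[
O\Bigl(\Bigl(K+\frac\Lambda\mu\Bigr)\Bigl\lceil\log\frac{H_0}\eps\Bigr\rceil\Bigr)
\]
oracle calls and evaluations of $f$ and $\nabla f$. Without \eqref{eq:mu}, the choice $\beta=1$ needs $O(K\lceil\log(H_0/\eps)\rceil+\Lambda/\eps)$ of them. In both cases one may take $\Lambda=(1+4K/n)\CD$.
\end{theorem}

The proof needs to know that moving a $\beta$ fraction of the weight is enough. This follows from the usual passage from a {\L}ojasiewicz inequality to an error bound; compare \cite{BNPS}.

\begin{lemma}\label{lem:local}
In every epoch, $W+\beta P$ contains a minimizer of $f$.
\end{lemma}
\begin{proof}
For $\beta=1$ this is trivial, so let $\beta=\sqrt{2H/\mu}<1$. For a probability vector $\nu$ on $V$, write $h(\nu)=h(\sum_v\nu_vv)$. Fix $0<\sigma<\sqrt{\mu/2}$, and let $\nu$ minimize $\sqrt{h(\nu)}+\sigma\norm{\nu-\lambda}_1/2$.

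Suppose that $h(\nu)>0$. Apply \eqref{eq:mu} with $S$ the support of $\nu$. It gives $u\in S$ and $v\in V$ such that moving weight from $u$ to $v$ decreases $h$ at rate at least $\sqrt{2\mu h(\nu)}$. The first term then decreases at rate at least $\sqrt{\mu/2}$, and the second increases at rate at most $\sigma$. This contradicts minimality, so $h(\nu)=0$.

Comparing $\nu$ with $\lambda$ gives $\norm{\nu-\lambda}_1/2\le\sqrt H/\sigma$. Let $\sigma\to\sqrt{\mu/2}$. By compactness we obtain $\nu$ with $h(\nu)=0$ and $\norm{\nu-\lambda}_1/2\le\beta$. Hence there is $0\le\xi\le\min\{\lambda,\nu\}$ of total weight $1-\beta$. The remainder $\nu-\xi$ is nonnegative and has total weight $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider one epoch, and write a minimizer as $w^*+\beta y^*$ with $w^*\in W$ and $y^*\in P$. By the choice of $w_x$ and by convexity, every iterate $x=w+\beta y$ satisfies
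\begin{equation}\label{eq:gain}
\phi_x(y)\ge0,\qquad\phi_x(y^*)\ge h(x).
\end{equation}

\emph{Stopping.} Every call $\Improve(\psi,u)$ has $\psi(u)\le2\Phi$. The answer \textbf{false} therefore gives $\psi(y^*)\le3\Phi=H/2$. By \eqref{eq:gain}, one of the iterates forming $\psi$ has gap at most $H/2$. Thus the output is correct.

\emph{Single steps.} We have $W\subseteq x^0-\beta P$. Hence the direction $w_x-w+\beta(v-y)$ of a step has $\norm\cdot_f$-length at most $2\beta\sqrt{2C_2}$. By Lemma~\ref{lem:curv}, $\Step(v)$ changes $f$ by at most
\begin{equation}\label{eq:step}
-\eta\phi_x(v)+4\beta^2\Lambda\eta^2\le-\eta\phi_x(v)+\eta\Phi/8 .
\end{equation}
So a productive step decreases $f$ by at least $7\eta\Phi/8$.

\emph{First phase.} The vertex $v$ in Line~\ref{l:fresh} has larger gain than every point of $U\cup\{y\}$. It is therefore not yet in $U$, and its gain is positive by \eqref{eq:gain}. There are at most $K$ spreading steps, and by \eqref{eq:step} each increases $f$ by at most $\eta\Phi/8$.

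Suppose that the phase ends in Line~\ref{l:break}. Then $|U|=K$, and $\phi_z<\Phi$ on $U\cup\{y\}$. Fewer than $2K$ steps have been taken in this round. Hence each $u\in U$ has weight at least $\eta(1-\eta)^{2K}\ge\eta/2$ in the $y$-part of $z$.

\emph{Second phase.} Line~\ref{l:climb} starts from a gain in $[0,\Phi)$, and each call adds at least $\Phi/K$. It makes between $1$ and $2K$ calls, and it ends at a vertex.

\emph{Third phase.} All of $R$ satisfies $\phi_z\ge2\Phi$. In Line~\ref{l:mix}, all of $R$ also satisfies $\phi_x<2\Phi$. So the required $s$ exists, namely
\[
s=\max_{u\in R}\frac{\phi_z(u)-2\Phi}{\phi_z(u)-\phi_x(u)} .
\]
The vertex returned in Line~\ref{l:call} has $\psi(v)>2\Phi=\max_R\psi$, so $v\notin R$. If $\phi_z(v)<2\Phi$, then necessarily $\phi_x(v)>2\Phi$, and the step in Line~\ref{l:split} is productive. Each pass through the loop thus increases $j$ or $|R|$, and there are at most $2K$ passes.

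\emph{Progress of a round.} If a round ends with $j=K$, it decreases $f$ by at least
\[
7K\eta\Phi/8-K\eta\Phi/8=3K\eta\Phi/4.
\]
Otherwise it ends with an exchange, and $|R|=|U|=K$. The exchange is feasible by the weight bound above. The sets $R$ and $U$ are disjoint, because $\phi_z\ge2\Phi$ on $R$ and $\phi_z<\Phi$ on $U$. The displacement $d$ from $z$ is a zero-sum combination of $2K$ vertices with coefficients $\pm\beta\eta/2$. Therefore
\[
\nabla f(z)d=\frac\eta2\Bigl(\sum_{u\in U}\phi_z(u)-\sum_{v\in R}\phi_z(v)\Bigr)\le-\frac{K\eta\Phi}2,
\qquad
\frac{\norm d_f^2}2\le\frac{K\beta^2\Lambda\eta^2}4\le\frac{K\eta\Phi}{128}.
\]
The value $f(z)$ exceeds the value at the start of the round by at most $K\eta\Phi/8$. In both cases the round decreases $f$ by at least $K\eta\Phi/3$.

\emph{Counting.} Since $h(x^0)\le6\Phi$, at most $18/(K\eta)$ rounds are completed before the one in which the epoch stops. Each round makes at most $5K$ calls and visits at most $2K+1$ iterates. As $K\eta\le1/4$, the cost of the epoch is
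\[
O(1/\eta)=O(K+\beta^2\Lambda/H).
\]
Under \eqref{eq:mu} we have $\beta^2/H\le2/\mu$, and there are $\lceil\log(H_0/\eps)\rceil$ epochs. For $\beta=1$, the terms $\Lambda/H$ form a geometric series with sum at most $2\Lambda/\eps$. The last claim is \eqref{eq:compare}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All objectives in this section are strongly convex quadratics whose Hessian is a multiple of the identity.

\subsection{BCG needs the factor $K^2$}

BCG always uses the current iterate as base point and the current gradient as objective. This alone forces the factor $K^2$.

\begin{theorem}\label{thm:bcg}
Let $K\ge8$, and let $m$ be a positive integer. There is an instance on a simplex, with $\CD=1$, $C_k\le1$ for all $k$, and $\mu=1/m$, that has the following property. If all calls of a method have the form $\LPsep_P(\nabla f(x),x,\Phi,K)$, then after at most $K^2m/64$ calls its output has gap greater than $h(x_0)/2$.
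\end{theorem}
\begin{proof}
Put $T=\lfloor K^2m/64\rfloor$, $\delta=4/(Km)$, and $J=2\lfloor K/8\rfloor$, so that $J\delta\le1/m$. Let
\[
P=\conv\{0,e_1,\dots,e_{m+JT}\},\qquad f(x)=\norm x^2/2-bx,\qquad x_0=0 .
\]
There are $m$ \emph{good} coordinates, with $b_i=4/m$. For each $j=1,\dots,J$ there are $T$ coordinates of \emph{class} $j$, with $b_i=j\delta$. The claims on the curvature constants are immediate.

The minimizer $x^*$ is uniform on the good coordinates, and $h(x_0)=7/(2m)$. A point with no weight on the good coordinates has $f\ge-1/m$, and so has gap at least $5/(2m)>h(x_0)/2$.

We check \eqref{eq:mu}, writing $\gamma=\gamma(x,S)$. Some good coordinate has $x_i\le1/m$, and hence $\nabla f(x)e_i\le-3/m$. Every vertex $u$ that is not good has $\nabla f(x)u\ge-1/m$. If $S$ contains such a vertex, then $\gamma\ge2/m$ and $h(x)\le\gamma\le m\gamma^2/2$. Otherwise $|x_i-1/m|\le\gamma$ for all good $i$, and $h(x)=\norm{x-x^*}^2/2\le m\gamma^2/2$.

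The oracle will not return a good vertex in the first $T$ calls. At a base point $x$, let $a=bx-\norm x^2$. The Frank--Wolfe gap is $4/m-a$. If this is at most $\Phi$, the oracle answers \textbf{false}. Otherwise it \emph{requests} the least $j\ge1$ with
\[
j\delta-a\ge(4/m-a)/K,\qquad\text{that is,}\qquad j\delta\ge(1-1/K)a+\delta ,
\]
and returns a new vertex of class $j$. This vertex improves on $x$ by $j\delta-a$, so the answer is valid. It remains to show that no class above $J$ is requested.

Fix an even $i$ with $2\le i\le J$, and consider the first request for a class above $i$. At that call $a>(i-1)\delta$, and no known vertex has class above $i$. Let $M$ be the number of known vertices in classes $i-1$ and $i$, and let $\theta$ be their total weight in $x$. Then $M\ge1$, since otherwise $a\le(i-2)\delta$. Moreover,
\[
(i-1)\delta<a\le(i-2)\delta+2\delta\theta-\theta^2/M\le(i-2)\delta+M\delta^2 ,
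\]
so $M>1/\delta$. Summing over even $i$, a request above $J$ must be preceded by more than $J/(2\delta)\ge K^2m/64$ calls.
\end{proof}

Thus the dependence on $K^2\CD/\mu$ in \eqref{eq:bcg} is attained, and no better descent oracle can reduce it. By Theorem~\ref{thm:upper}, AnCG halves the gap on this instance with $O(K+m)$ calls. For $K=m$, the two costs are of order at least $m^3$ and at most $m$.

\subsection{The factor $1+K/n$ is optimal}

Part (a) below is a variant of the classical sparsity bound \cite{Jaggi,GH}. Part (b) must keep answering with vertices although $K$, and hence the number of answers, may be arbitrarily large compared with the dimension.

\begin{theorem}\label{thm:dim}
Let $n\ge3$ and $K\ge1$.
\begin{enumerate}
\item[(a)] There is an $n$-dimensional instance with $\CD/\mu=n$ on which every method has gap at least $h(x_0)/2$ after at most $n/2$ calls.
\item[(b)] For every integer $1\le m\le n-2$ and every method, there is an $n$-dimensional instance with $\CD/\mu\le80mn$ on which the method has gap at least $h(x_0)/32$ after at most $Km/36$ calls.
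\end{enumerate}
\end{theorem}

For $K\le n$, part (a) gives $\Omega(\kappa)$ calls with $\kappa=n$. For $K\ge n$, part (b) gives $\Omega(K\kappa/n)$ calls with $\kappa=80mn$. Both match the cost $O(K+(1+K/n)\kappa)$ of an epoch of AnCG.

\begin{proof}
(a) Let $P=\conv\{0,e_1,\dots,e_n\}$, $x_0=0$, and $f(x)=\norm{x-\one/(2n)}^2/2$. Then $\CD=1$ and $h(x_0)=1/(8n)$. After $n/2$ calls at least half of the coordinates of the output vanish, which leaves half of the gap.

To check \eqref{eq:mu}, let $g=\nabla f(x)$ and $\gamma=\gamma(x,S)$. If $g_i>0$, then $e_i\in S$, and comparison with the vertex $0$ gives $g_i\le\gamma$. Also, some $u\in S$ has $gu\ge0$: either $0\in S$, or $\one x=1$ and some $g_j$ is positive. Hence $-g_i\le\gamma$ for all $i$. Thus $h(x)\le n\gamma^2/2$, and $\mu=1/n$ is valid.

(b) Put $\rho=1/(2\sqrt m)$ and $\bar p=\one/(2m)\in\R^m$. Define
\[
Y=\{(p,\theta)\in\R^m\times\R^{n-m}:\ \norm p_1\le1,\ \norm\theta\le\rho\},\qquad
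f(p,\theta)=\frac{\norm{p-\bar p}^2+\norm\theta^2}2 .
\]
The body $Y$ contains the ball of radius $\rho$ about $x^*=(\bar p,0)$. Call a point of $Y$ \emph{outer} if $\norm\theta=\rho$. The polytope $P$ will be the convex hull of finitely many outer points with pairwise distinct $\theta$-parts. Each such point is a vertex, whatever its $p$-part, since its $\theta$-part exposes it.

Fix $\theta_0$ with $\norm{\theta_0}=\rho$, and let $x_0=(0,\theta_0)$, so that $h(x_0)=1/(4m)$. The outer points have convex hull $Y$, and $n-m\ge2$. So we can fix a finite set $Z$ of outer points, with distinct $\theta$-parts, whose convex hull contains $x^*+(\rho/2)B$. We include $x_0$ and $(e_1,-\theta_0)$ in $Z$. The latter minimizes $\nabla f(x_0)$ over $Y$, and so fixes the initial Frank--Wolfe gap.

We let $P$ be the convex hull of $Z$ and the answers. Fact~\ref{fact:ball} gives $\mu=1/(16m)$. The squared diameter of $Y$ is at most $5$, so Lemma~\ref{lem:curv} gives $\CD\le(2n-1)C_2\le5n$.

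The oracle maintains weights $a\in(0,1]^m$, initially $a=\one$. It keeps the $p$-parts of all known vertices in the convex set
\[
Q(a)=\Bigl\{p:\ \norm p_1\le1,\ \sum_ia_i|p_i|\le\tfrac14\Bigr\}.
\]
Consider a call with objective $c=(c',c'')$ and base point $x=(p,\theta)$, and let $G=\max_{z\in Y}c(x-z)$. If $G\le\Phi$, the oracle answers \textbf{false}. This is valid because $P\subseteq Y$.

Otherwise, let $q$ minimize $c'$ over $Q(a)$. Once the signs are chosen, this is a linear program in nonnegative variables with two further constraints. So we may take $q$ with at most two nonzero entries. Let $e$ be a vertex of the unit $\ell_1$-ball that minimizes $c'$, and let $\theta'$ minimize $c''$ over the sphere of radius $\rho$. Put $y=(1-1/K)q+e/K$. Since $c'q\le c'p$ and $c''\theta'\le c''\theta$, we have
\[
c\bigl(x-(y,\theta')\bigr)\ge\frac{c'(p-e)}K+c''(\theta-\theta')\ge\frac GK>\frac\Phi K .
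\]
The last inequality is strict. We can therefore move $\theta'$ slightly along the sphere, so that it differs from all $\theta$-parts used so far, and return $(y,\theta')$.

The vector $y$ has at most three nonzero entries, $\norm y_1\le1$, and $\sum_ia_i|y_i|\le(1+3/K)/4$. Divide $a_i$ by $1+3/K$ on the support of $y$. The new set $Q(a)$ contains $y$ and the old set, and $\one a$ has decreased by at most $9/K$.

After at most $Km/36$ calls we have $\one a\ge3m/4$. Every $p\in Q(a)$ then satisfies $a(\bar p-p)\ge3/8-1/4=1/8$. As $\norm a\le\sqrt m$, the output has gap at least $1/(128m)=h(x_0)/32$.
\end{proof}

In particular, the accuracy cannot be made additive in a bound that ignores the dimension.

\begin{corollary}\label{cor:sqrt}
Let $\kappa\ge10^4$ and $K\ge1$. Consider the instances with $\CD/\mu\le\kappa$, $\dim P\ge\sqrt\kappa$, and $h(x_0)\le H_0$. The optimal worst-case number of calls for reaching a gap below $H_0/32$ is $\Theta(\kappa+K\sqrt\kappa)$.
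\end{corollary}
\begin{proof}
Six epochs of AnCG suffice, and $K+(1+4K/n)\kappa\le\kappa+5K\sqrt\kappa$. For the lower bound, use part (a) with $n=\lfloor\kappa\rfloor$, and part (b) with $n=\lceil\sqrt\kappa\rceil$ and $m=\lfloor\kappa/(80n)\rfloor$. Scaling $f$ so that $h(x_0)=H_0$ does not change $\CD/\mu$.
\end{proof}

\subsection{The order of the curvature and the logarithm}

We finally show that AnCG is optimal over any number of epochs, and that the order $2K$ in Theorem~\ref{thm:upper} cannot be replaced by $o(K)$.

\begin{theorem}\label{thm:order}
Let $K\ge2$ and $2\le k\le2K$ be integers, and let $\kappa>0$ and $0<\eps\le H_0/2$. Consider the instances of any dimension with $C_k/\mu\le\kappa$ and $h(x_0)\le H_0$. The optimal worst-case number of calls for reaching gap $\eps$ is
\[
\Theta\Bigl(\Bigl(K+\frac Kk\,\kappa\Bigr)\log\frac{H_0}\eps\Bigr).
\]
\end{theorem}

The two terms come from separate constructions.

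\begin{lemma}\label{lem:sphere}
Let $K\ge1$, $0<r\le1/4$, and $T\ge1$. For every method there is an instance with $C_2\le2$ and $\mu=r^2/4$ on which the gap after $T$ calls is at least $h(x_0)\exp(-12r^2T/K)$.
\end{lemma}
\begin{proof}
Work in $\R^{2T+1}$, with $f(x)=\norm x^2/2$ and $x_0=2re_1$. Fix a finite set $Z\subseteq rB$ that contains $-re_1$ and whose convex hull contains $(r/2)B$. The oracle builds sets $Q_t$ containing the known vertices, starting from $Q_0=\{x_0\}$. In the end $P=\conv(Q_T\cup Z)$.

Let call $t$ have objective $c_t$, base point $x_t\in\conv Q_{t-1}$, and threshold $\Phi_t$. Calls with $c_t=0$ are answered \textbf{false} and ignored, so by scaling we may assume $\norm{c_t}=1$. Choose a unit vector $u_t$ orthogonal to $e_1,c_1,\dots,c_t,u_1,\dots,u_{t-1}$. Put
\[
p_t=\Bigl(1-\frac1K\Bigr)x_t-\frac rKc_t,\qquad\sigma_t=\sqrt{1-\norm{p_t}^2},\qquad y_t=p_t+\sigma_tu_t,
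\]
and $Q_t=Q_{t-1}\cup\{y_t\}$. By induction $\norm{y_t}=1$ and $\norm{p_t}\le1-3/(4K)$, so $\sigma_t^2\ge3/(4K)$. Note that $u_t$ is orthogonal to $p_t$ and to $Q_{t-1}$. The oracle returns any $v\in Q_t$ with $c_t(x_t-v)\ge\Phi_t/K$, and \textbf{false} if there is none.

\emph{The answers are valid.} As $P\subseteq B$, each $y_t$ is a vertex. By induction $-r\le e_1y_t<2r$. So $x_0$ is a vertex as well, and the initial Frank--Wolfe gap does not depend on the calls. Suppose call $t$ is answered \textbf{false}. Then $c_t(x_t-y_t)=(c_tx_t+r)/K<\Phi_t/K$. Hence the halfspace $\{z:c_t(x_t-z)\le\Phi_t\}$ contains $rB$, and it also contains $Q_t$. For $s>t$ we have $p_s\in\conv(Q_{s-1}\cup rB)$ and $c_tu_s=0$. By induction the halfspace contains every $y_s$, and thus all of $P$. The constants follow from $P\subseteq B$ and Fact~\ref{fact:ball}.

\emph{The gap stays large.} Let $g_0=e_1/(2r)$ and
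\[
g_t=g_{t-1}+\tau_tu_t,\qquad\tau_t=\frac{1+r\norm{g_{t-1}}}{K\sigma_t}.
\]
We claim that $g_tv\ge1$ for all $v\in Q_t$. For $v\in Q_{t-1}$ this follows by induction and orthogonality. For the new point,
\[
g_ty_t=g_{t-1}p_t+\tau_t\sigma_t\ge1-\frac1K-\frac{r\norm{g_{t-1}}}K+\tau_t\sigma_t=1 .
\]
Since $2r\norm{g_{t-1}}\ge1$, we have $\tau_t^2\le12r^2\norm{g_{t-1}}^2/K$. Thus $\norm{g_t}^2\le(1+12r^2/K)\norm{g_{t-1}}^2$. Every $x\in\conv Q_T$ therefore has
\[
h(x)\ge\frac1{2\norm{g_T}^2}\ge2r^2\exp(-12r^2T/K),
\]
and $2r^2=h(x_0)$.
\end{proof}

\begin{lemma}\label{lem:polygon}
Let $K\ge2$, $k\ge2$, $\kappa>0$, and $T\ge1$. There is a two-dimensional instance with $C_k/\mu\le\kappa$ on which every method has gap at least $\frac23\,4^{-T/K}h(x_0)$ after $T$ calls.
\end{lemma}
\begin{proof}
Let $a_j=(1-1/K)^j$. The vertices of $P$ are the origin and the points $(a_j,\pm\sqrt{a_j(1-a_j)})$ for $0\le j\le T$, which all lie on one circle. Let $x_0=e_1$ and $f(x)=e_1x+\alpha\norm x^2/2$, with $0<\alpha\le1$. The minimizer is $0$, and $h(x_0)\le3/2$.

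The cap $P_j=\{x\in P:e_1x\ge a_j\}$ is the convex hull of the vertices of index at most $j$. At call $t$ the oracle takes the best vertex $v$ of $P_t$. It returns $v$ if $c(x-v)\ge\Phi/K$, and \textbf{false} otherwise. The base point $x$ lies in $P_{t-1}$, so $(1-1/K)x+z/K\in P_t$ for all $z\in P$. Hence $c(x-v)\ge c(x-z)/K$, and \textbf{false} is valid when it is given. The output lies in $P_T$ and has gap at least $a_T\ge4^{-T/K}$.

If $0\ne x\in\conv S$, then some $u\in S$ has $xu>0$. For this vertex $\nabla f(x)(u-0)\ge a_T$. Thus $h(x)\le\gamma(x,S)\le\gamma(x,S)^2/a_T$, and $\mu=a_T/2$ is valid. Finally, $C_k\le k\alpha/2$, so a small $\alpha$ gives $C_k/\mu\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Lemma~\ref{lem:curv} gives $C_{2K}\le(4K/k)C_k$, so the upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, scale $f$ so that $h(x_0)=H_0$. If $\kappa<128k$, use Lemma~\ref{lem:polygon}. Otherwise use Lemma~\ref{lem:sphere} with $r^2=8k/\kappa$. Its instance has $C_k/\mu\le8k/r^2=\kappa$, and reaching gap $\eps$ requires $T\ge\frac{K\kappa}{96k}\ln(H_0/\eps)$.
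\end{proof}

\section{Final remarks}\label{sec:final}

The simplicial curvature entered the analysis of BCG as the cost of a descent step. The results above give it a second meaning. When it is taken over $2K$ vertices instead of $2\dim P$, it determines the worst-case cost of optimizing with an oracle of accuracy $K$.

Several questions remain. The upper bound holds for every constant satisfying \eqref{eq:mu}, including the one derived from the pyramidal width. The lower bounds that involve $K$ use the constant of the particular instance, and we do not know the optimal dependence on $K$ in terms of the pyramidal width. Theorem~\ref{thm:dim} shows that the factor $1+K/n$ cannot be lowered, but it does not determine the complexity for every triple $(K,n,\kappa)$. In particular, we do not claim that AnCG is optimal when $n$ is much smaller than $\sqrt\kappa$.

The polytopes in Theorem~\ref{thm:dim}(b) and Lemma~\ref{lem:sphere} depend on the method, so these two bounds are proved only for deterministic methods. Finally, we have not tested AnCG numerically, and it would be useful to have a version that, like BCG, needs no estimates of the constants.

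\appendix
\section{Properties of the simplicial curvature}\label{app}

We first record a one-dimensional observation.

\begin{lemma}\label{lem:1d}
Let $g$ be differentiable on an open interval. Suppose that at every $t$,
\[
\limsup_{s\downarrow0}\frac{2\,(g(t+s)-g(t)-sg'(t))}{s^2}\le M .
\]
Then $g(t)-Mt^2/2$ is concave.
\end{lemma}
\begin{proof}
Otherwise $g(t)-M't^2/2$ is not concave for some $M'>M$. After subtracting a suitable affine function, we obtain a function $G$ that vanishes at both ends of a compact subinterval and is negative somewhere inside. At an interior minimizer $t$ we have $G'(t)=0$. The hypothesis then gives $G(t+s)<G(t)$ for small $s>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Write $A\delta=\sum_v\delta_vv$.

(i) The function $q_x$ is nonnegative and positively homogeneous. Its square is an upper limit of convex functions, so $\{d:q_x(d)\le1\}$ is convex. Hence $q_x$ is subadditive, and so is $\norm\cdot_f$.

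Let $\norm d_f<\infty$. By Lemma~\ref{lem:1d}, the function $t\mapsto f(x+td)-t^2\norm d_f^2/2$ is concave as long as $x+td$ stays in the relative interior. Thus $D_f(x+td,x)\le t^2\norm d_f^2/2$ for both signs of $t$. This gives $\norm{-d}_f=\norm d_f$, and the stated inequality in the relative interior. The inequality extends to $P$ by continuity.

(ii) The first inequality is clear. For the second, let $\delta$ be a zero-sum vector whose support has size $j$, with $k<j\le l$. Choose a uniformly random $k$-subset $I$ of the support. Let $\Pi_I$ be the orthogonal projection onto the zero-sum vectors supported on $I$. The matrix $\mathbb E\,\Pi_I$ has trace $k-1$, annihilates the all-ones vector, and commutes with permutations of the support. So it acts on the zero-sum vectors with this support as multiplication by $\rho=(k-1)/(j-1)$. In particular, $\mathbb E\norm{\Pi_I\delta}^2=\rho\norm\delta^2$. By (i),
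\[
\rho\norm{A\delta}_f\le\mathbb E\norm{A\Pi_I\delta}_f\le\sqrt{C_k}\;\mathbb E\norm{\Pi_I\delta}\le\sqrt{\rho C_k}\,\norm\delta .
\]
Thus $\norm{A\delta}_f^2\le\frac{l-1}{k-1}C_k\norm\delta^2$.

(iii) The bounds $C\le2C_2$ and $\CD\le C_{2n}$ follow directly from (i).

Let $x$ be in the relative interior, and let $v\in V$. By the definition of $C$, we have $q_x(v-x)\le\sqrt C$. For small $\tau>0$ and $|t|<\tau$, the same bound at $x+t(v-x)$ gives $q_{x+t(v-x)}(v-x)\le\sqrt C/(1-\tau)$. Applying Lemma~\ref{lem:1d} and letting $\tau\to0$ yields $q_x(x-v)\le\sqrt C$. Hence $q_x(u-v)\le2\sqrt C$ for all $u,v\in V$, and $C_2\le2C$.

Finally, let $\delta$ be a zero-sum vector supported on a set $I$ of at most $n$ vertices, and let $b$ be the barycenter of $I$. A point $x$ of the relative interior can be written as $\theta b+(1-\theta)z$, with $0<\theta\le1$ and $z$ in a facet. By Carath\'eodory's theorem, $z$ is a convex combination of at most $n$ vertices. So $x$ has a representation on a set $S\supseteq I$ with $|S|\le2n$ and positive weights on $I$. These weights remain feasible after adding a small multiple of $\delta$. Therefore $q_x(A\delta)^2\le L_S\norm\delta^2\le\CD\norm\delta^2$, which proves $C_n\le\CD$.
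\end{proof}

\end{document}
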